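# True Convergence Rates of Optimal Computing Budget Allocation Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal computing budget allocation (OCBA) is a standard method for selecting the best of $k$ simulated designs. For Gaussian samples with known variances, Li and Gao stated that the probability of false selection (PFS) of two sequential algorithms, OCBA-1 and OCBA-2, decays at the exponential rate of their limiting allocations. That calculation treats the sample sizes as independent of the samples. In this paper, we analyze the actual PFS and expected opportunity cost of the two algorithms and find different rates. For distinct means and budget $n$, the PFS of OCBA-1 is always at most $\exp(-c\log^3 n)$. This order is attained under an explicit condition, which both test instances of Li and Gao satisfy. For OCBA-2, the error exponent is $\min_j 2^{-j/2}(\mu_j-\mu_{j+1})^2$ up to constants that depend on neither $k$ nor the means. For three designs, we obtain the exact exponent of OCBA-2 for all variances and that of OCBA-1 for a common variance. With three designs and a common variance, both algorithms are asymptotically worse than equal allocation on every instance.

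## 1 Introduction

Many discrete-event systems can be evaluated only by simulation. Choosing the best of finitely many such systems with a limited number of samples is known as ranking and selection, or best arm identification. The choice is usually assessed by the probability of false selection (PFS) or the expected opportunity cost (EOC).

The OCBA method first finds a good allocation for known means [1, 6]. It then approaches that allocation sequentially, using estimated means [2, 3, 5]. Li and Gao [11] studied two such algorithms with known variances. Their Theorems 3.1 and 3.2 concern convergence of the sampling proportions. Their Theorems 3.3 and 3.4 state that PFS and EOC decay at the rates of the limiting proportions, which for OCBA-2 is the optimal static rate.

It is now known that convergence of the proportions does not determine the PFS.

- Wu and Zhou [14] proved subexponential decay for OCBA with *estimated* variances. They restored exponential decay with an initial sample proportional to the budget.
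- Degenne [4] for large $k$, and Goldberger [7] for all $k\ge3$, showed that every algorithm misses the optimal static rate on some Gaussian instance.
- Closest to our work, Li and Wan [12] considered all consistent procedures that track the optimal allocation. With known variances, tied inferior means force a zero exponent. With distinct means, *some* such procedure has a positive exponent.

These results do not give the rates of OCBA-1 and OCBA-2 themselves. To our knowledge, it was open whether they converge exponentially for distinct means. Our contributions are as follows.

- For OCBA-1 with distinct means, we prove $\mathrm{PFS}_n\le\exp(-c\log^3n)$, with a matching lower bound under an explicit condition. Exponential convergence can therefore fail even with known variances and distinct means.
- For OCBA-2, we prove exponential convergence exactly when the means are distinct, and we determine the exponent up to constants for every $k$. For equally spaced means it is exponentially small in $k$.
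- For three designs, we find exact exponents in closed form.

These results replace the PFS and EOC statements of [11, Theorems 3.3 and 3.4], which in general do not hold for PFS and EOC as defined there.

Some of our tools have precedents. Starving a design through its initial samples appears in [10, 14], and the role of distinct means in exploration appears in [9]. Lemma 3.1 is an elementary multi-time relative of the bound in [13]. Our lower bounds on PFS also use the standard change-of-measure method.

Section 2 describes the algorithms and measures. Section 3 treats any number of designs, and Section 4 treats three designs. Section 5 evaluates the results on examples, and Section 6 concludes. Proofs are in the appendix.

## 2 Problem Statement

### 2.1 Optimality Conditions

There are $k\ge3$ designs with independent samples $X_{i,l}\sim\mathcal N(\mu_i,\sigma_i^2)$ and known $\sigma_i>0$. We label them so that $\mu_1>\mu_2\ge\dots\ge\mu_k$, and use the following notation.

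| Symbol | Meaning |
|---|---|
| $\delta_j$, $\delta$ | $\mu_j-\mu_{j+1}$ and $\min_j\delta_j$ |
| $\kappa$ | $\sigma_{\max}/\sigma_{\min}$ |
| $\bar X_i(N)$ | average of the first $N$ samples of design $i$ |
| $n$, $t$ | budget, and number of samples collected so far |
| $N_i(t)$, $x_i(t)$ | sample size and sample mean of design $i$ at time $t$ |
| $\xi_i$, $u_i$, $v_i$ | $x_i-\mu_i$, $N_i/\sigma_i$ and $\sigma_i^2/N_i$ |
| $\ell(t)$ | the *leader* $\arg\max_i x_i(t)$; the other designs are *challengers* |

Sampling in fixed proportions $\alpha$ gives the error exponent [6]
$$\Gamma(\alpha)=\min_{i\ne1}\frac{(\mu_1-\mu_i)^2}{2(\sigma_1^2/\alpha_1+\sigma_i^2/\alpha_i)}.$$
Its maximizer $\alpha^{**}$ equalizes the terms of the minimum and satisfies $(\alpha_1/\sigma_1)^2=\sum_{i\ne1}(\alpha_i/\sigma_i)^2$.

The approximation of [1] is $\alpha^*=\alpha(\mu)$. Here, for a vector $x$ with a unique largest coordinate $\ell$,
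$$\alpha_i(x)=\frac{\beta_i}{\sum_j\beta_j},\qquad \beta_i=\frac{\sigma_i^2}{(x_\ell-x_i)^2}\ \ (i\ne\ell),\qquad \beta_\ell=\sigma_\ell\Big(\sum_{i\ne\ell}\frac{\beta_i^2}{\sigma_i^2}\Big)^{1/2}.\tag{1}$$

### 2.2 Algorithm Description

Both algorithms begin with $n_0\ge1$ samples per design, where $n_0$ is fixed. They then take one sample at a time, which is the case $\Delta=1$ of [11], and output $\ell(n)$. Ties are broken by any fixed rule. A design is *sampled at time $t$* if it receives sample number $t+1$.

> **OCBA-1 Algorithm.** Compute the targets $T_i=(t+1)\alpha_i(x(t))$ and the deficits $d_i=T_i-N_i$. Sample the design with the largest deficit.

> **OCBA-2 Algorithm.** If $u_\ell^2<\sum_{i\ne\ell}u_i^2$, sample the leader. Otherwise sample the challenger with the smallest $Z_i=(x_\ell-x_i)^2/(v_\ell+v_i)$.

### 2.3 Performance Measures

We study
$$\mathrm{PFS}_n=\mathbb P(\ell(n)\ne1),\qquad \mathrm{EOC}_n=\mathbb E[\mu_1-\mu_{\ell(n)}].$$
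Since $\delta_1\mathrm{PFS}_n\le\mathrm{EOC}_n\le(\mu_1-\mu_k)\mathrm{PFS}_n$, every rate below also holds for EOC.

In [11], the exponents $\Gamma(\alpha^*)$ and $\Gamma(\alpha^{**})$ come from inserting the realized sample sizes into a tail formula for deterministic sample sizes. This gives the error probability of a fresh, non-adaptive experiment of the same sizes. It differs from $\mathrm{PFS}_n$, which can be dominated by rare paths with very different allocations.

## 3 Asymptotic Analysis on the OCBA Algorithms

We begin with a definition and two lemmas, and then state the rates.

**Definition 3.1.** The exponents $\underline e$ and $\overline e$ are the lower and upper limits of $-n^{-1}\log\mathrm{PFS}_n$. We write $e$ when they agree.

For each design, choose at most $k$ cut points in $\{1,\dots,n\}$. They split its samples up to the last cut point into consecutive blocks. Let $Q_n$ be the maximum, over all such choices, of
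$$\sum_i\ \sum_{\text{blocks }I\text{ of design }i}\frac{\big(\sum_{l\in I}(X_{i,l}-\mu_i)\big)^2}{\sigma_i^2|I|}.$$

**Lemma 3.1.** The following statements hold.

(i) For $q>0$, $\limsup_n n^{-1}\log\mathbb P(Q_n\ge qn)\le-q/2$.

(ii) Let $Y$ be a linear combination of errors $\bar X_i(N)-\mu_i$, with at most $k$ indices $N\le n$ per design. Let $\|Y\|^2$ be its variance, computed as if the coefficients and indices were constants. On every path, simultaneously for all such $Y$,
$$Y^2\le Q_n\|Y\|^2\qquad\text{and}\qquad Q_n\ge2Y-\|Y\|^2.$$

**Lemma 3.2.** Suppose the means are distinct. Let $a,b,c,i_1,\dots,i_p$ be different designs, with $p\ge0$ and $\mu_b<\mu_a<\mu_{i_1}<\dots<\mu_{i_p}$. Put $s=\sigma_a+\sigma_b$ and $S=s+\sum_{r=1}^p2^{r/2}\sigma_{i_r}$. For the OCBA-2 Algorithm,
$$\overline e\le\frac{(\mu_a-\mu_b-g)^2+(k-2)g^2}{2sS}.$$
This holds for all $g\in(0,\mu_a-\mu_b)$ if $p=0$, and for all sufficiently small $g>0$ if $p\ge1$.

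For OCBA-1, let $\mu^{j,y}$ be $\mu$ with its $j$-th coordinate replaced by $y$. Let $E_1=(-\infty,\mu_2)$ and $E_j=(\mu_1,\infty)$ for $j\ne1$. These are the values of $y$ that change the best design. For distinct means, define
$$\Lambda_j=\sum_{i\ne j}\ \sup_{y\in E_j}\big(\alpha_i(\mu^{j,y})-\alpha_j(\mu^{j,y})\big)_+ .$$

**Theorem 3.1.** For the OCBA-1 Algorithm with distinct means, there are constants $c,C>0$, depending on the instance and $n_0$, such that the following hold for large $n$.

(i) $\mathrm{PFS}_n\le\exp(-c\log^3n)$.

(ii) If $\max_j\Lambda_j>1$, then $\mathrm{PFS}_n\ge\exp(-C\log^3n)$.

**Theorem 3.2.** Let $G=\min_{1\le j<k}2^{-j/2}\delta_j^2$. For the OCBA-2 Algorithm,
$$\frac{G}{450\,\sigma_{\max}^2}\le\underline e\le\overline e\le\frac{G}{4\,\sigma_{\min}^2}.$$

The two rates have different causes. Under OCBA-1, one design with an oscillating sample mean can keep moving the targets of the others. Their deficits then dominate its own, so it receives only $O(\log n)$ samples.

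Under OCBA-2, good designs with poor initial samples can be discovered one after another. Each new leader is sampled until $\sum_iu_i^2$ has doubled, and meanwhile the best design waits.

*Remark 3.1.* For any distinct means, $\Lambda_j>1$ once $\sigma_j$ is small enough and the other variances are fixed.

For $j=1$, let $\alpha^-$ be the allocation (1) of the instance without design 1. Use $y\uparrow\mu_2$ for $i=2$, and $y\to-\infty$ for $i>2$. This gives
$$\Lambda_1\ge\frac{\sigma_2-\sigma_1}{\sigma_2+\sigma_1}+1-\alpha_2^-.\tag{2}$$
For $j\ne1$, put $H=\sum_{i\ne j}\sigma_i^2$. Use $y\downarrow\mu_1$ for $i=1$, and $y\to\infty$ otherwise. This gives
$$\Lambda_j\ge\frac{\sigma_1-\sigma_j}{\sigma_1+\sigma_j}+\sum_{i\ne1,j}\frac{(\sigma_i^2-\sigma_j\sqrt H)_+}{H+\sigma_j\sqrt H}.\tag{3}$$
Both bounds exceed 1 as $\sigma_j\to0$. □

With tied inferior means, the exponent is zero for the tracking procedures covered by [12]. For our two algorithms, the decay is in fact slower than every power of $n$.

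**Proposition 3.1.** If two inferior designs have equal means, then both algorithms satisfy $\mathrm{PFS}_n\ge(\log n)^{-C}$ for some $C$ and all large $n$.

## 4 Exact Rates for Three Designs

For $k=3$, it suffices to examine the path at time $n$ and at one earlier time. The next lemma combines the information from these two times.

**Lemma 4.1.** Let $k=3$ and $\ell(n)=f\ne1$. Let $\{a,b\}=\{1,f\}$, and let $c$ be the third design. Suppose that, for some $\tau\le n$ and $\rho\ge0$,
$$x_a(\tau)-x_c(\tau)\le\rho\,\big(x_a(\tau)-x_b(\tau)\big).\tag{4}$$
Put $W=v_c(\tau)+\max\{1,(\rho-1)^2\}v_a(\tau)+\rho^2v_b(\tau)$. Then, for all $p,q\ge0$,
$$Q_n\ge2p|\mu_a-\mu_c|-p^2W+2q|\mu_a-\mu_b|-q^2\big(v_a(n)+v_b(n)\big)-2pq\,v_a(n).\tag{5}$$
For $p=0$, condition (4) is not needed.

**Theorem 4.1.** For the OCBA-1 Algorithm with $k=3$ and a common variance $\sigma^2$,
$$e=\frac{\min\{\delta_1,\delta_2\}^2}{\big(12+\frac4{3n_0}\big)\sigma^2}.$$

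**Theorem 4.2.** For the OCBA-2 Algorithm with $k=3$ and arbitrary variances,
$$e=\min_{i<j}\frac{(\mu_i-\mu_j)^2}{4(\sigma_i+\sigma_j)^2}.$$

*Remark 4.1.* The exponent in Theorem 4.2 is strictly below $\Gamma(\alpha^{**})$ on every instance. To see this, give half the budget to each of the pairs $\{1,2\}$ and $\{1,3\}$, split in proportion to the standard deviations. Each half alone achieves the corresponding term of Theorem 4.2. Pooling the samples of design 1 improves both terms. □

*Remark 4.2.* With a common variance, equal allocation has exponent $\delta_1^2/(12\sigma^2)$, while OCBA-2 has $\delta^2/(16\sigma^2)$. For three distinct means, equal allocation is therefore strictly better than OCBA-1, which is strictly better than OCBA-2. The static rates rank the two algorithms the other way. □

## 5 Numerical Examples

The values in this section are evaluations of the formulas above, not simulation estimates. For $\mu=(2,1,0)$, unit variances and $n_0=5$, they are as follows.

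| | OCBA-1 | OCBA-2 | Equal allocation |
|---|---|---|---|
| Exponent of the limiting allocation | 0.111 | 0.117 | 0.0833 |
| True exponent | 0.0815 | 0.0625 | 0.0833 |

The two test instances of [11] have means $10,9,\dots,1$ in our labeling.

- **Instance 1** has standard deviations $10,9,\dots,1$. By (3), $\Lambda_{10}\ge9/11+0.15+0.11>1$.
- **Instance 2** has standard deviations $1,2,\dots,10$. Here $\alpha_2^-<0.21$, so (2) gives $\Lambda_1>1.12$.

Thus OCBA-1 has $\mathrm{PFS}_n=\exp(-\Theta(\log^3n))$ on both instances.

For OCBA-2 on Instance 2, apply Lemma 3.2 with $(a,b,c)=(9,10,1)$, $(i_1,\dots,i_7)=(8,\dots,2)$ and $g\to0$. This gives $\overline e<1.8\times10^{-4}$, whereas equal allocation has exponent $10^{-2}$.

## 6 Conclusions

We have analyzed the PFS and EOC of OCBA-1 and OCBA-2 while accounting for the dependence between samples and sample sizes. The rates are governed by paths on which some design is starved, and they can be far from the rates of the limiting allocations. The results are asymptotic, so they do not contradict good performance at moderate budgets.

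Two questions remain open. The first is the exact constant for OCBA-2 when $k\ge4$. The second is the exact order for OCBA-1 when $\max_j\Lambda_j\le1$, outside the setting of Theorem 4.1.

## Appendix

Unspecified constants may depend on the instance, on $n_0$ and on parameters already fixed. They never depend on $n$ or on the path. We use three elementary facts.

**(F1)** The covariance of $\bar X_i(N)$ and $\bar X_i(N')$ is $\sigma_i^2/\max\{N,N'\}$. Hence $(\bar X_i(N)-\mu_i)/\sigma_i$ has the law of a Brownian motion observed at the times $1/N$.

**(F2)** Under OCBA-1, $\sum_id_i=1$, so the sampled design has $d_i\ge1/k$. By (1), every share $\alpha_i$ is at most $\kappa/(1+\kappa)$. The leader's share is at least $1/(1+\kappa\sqrt k)$.

**(F3)** Under OCBA-2, a sampled challenger has $u_i\le u_\ell$, and every sampled design has $u_i^2\le\sum_{j\ne i}u_j^2$. Hence, at all times and for all $i$,
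$$u_i\le\Big(\sum_{j\ne i}u_j^2\Big)^{1/2}+O(1).\tag{A.1}$$

### A.1 Proof of Lemma 3.1

*Proof of (i).* For fixed cut points, the sum is chi-squared with at most $k^2$ degrees of freedom. There are at most $(n+1)^{k^2}$ choices, so a union bound proves the claim.

*Proof of (ii).* Cut at the indices that occur in $Y$. Then $Y$ is a linear combination of the standardized block sums, and the squared coefficients add up to $\|Y\|^2$. The Cauchy–Schwarz inequality gives the first bound. The second follows from $2\sqrt{Q_n}\|Y\|\le Q_n+\|Y\|^2$. □

### A.2 Proof of Lemma 3.2

Fix a small $\varepsilon>0$. Put $t^*=(1+\varepsilon)n$ if $c=1$, and $t^*=(1-\varepsilon)n$ otherwise. Let $u^*=t^*/S$ and $L=g^2u^*/s$.

List the designs other than $a,b$ in the order $i_1,\dots,i_p,c$, followed by the rest. Give them levels $L_h=\theta_hL$, where the constants $\theta_h$ start at 1, increase strictly along the list, and stay below $1+\varepsilon$. Put $M_h=\sigma_h\sqrt{L_h/n_0}$. A listed design is *hidden* until it is first sampled after initialization.

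Define a law $\tilde{\mathbb P}$ by changing the following means.

- Samples of $a$ have mean $\lambda_a=\mu_a-\sigma_a(\mu_a-\mu_b-g)/s$, and samples of $b$ have mean $\lambda_a-g$.
- The first $n_0$ samples of each listed design $h$ have mean $-M_h$.
- If $c\ne1$, the later samples of $c$ have mean $\mu_1+1$.

Let $\mathcal G$ be the event that, for all $i$ and $N\le2n$, the $\tilde{\mathbb P}$-centered sum of the first $N$ samples of design $i$ has absolute value at most $\sigma_i\sqrt N\log n$. Then $\tilde{\mathbb P}(\mathcal G)\to1$. We follow the algorithm on $\mathcal G$, letting it run past time $n$ if necessary.

*Stage 0.* While only $a$ and $b$ are sampled, (A.1) gives $u_a-u_b=O(1)$. The challenger in this pair has
$$Z=\big(g\sqrt{u_a/s}+O(\log n)\big)^2.$$
Each hidden design has $Z_h$ of order $n$. Once $u_a\ge n/\log n$, design $a$ leads, $Z_h=(1+o(1))L_h$, and a challenger is sampled at bounded intervals. So the first listed design is the first to be sampled, and this happens when $u_a,u_b=(1+o(1))u^*$.

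*Stage $r\ge1$.* Suppose the $r$-th listed design $h$ is being sampled for the first time, with leader $\ell$ and $\sum_ju_j^2=(1+o(1))2^r(u^*)^2$. The later samples of $h$ have a mean that exceeds $x_\ell$ by a constant. So, on $\mathcal G$,
$$N_h(x_\ell-x_h)\le n_0M_h+O(\log^2n).\tag{A.2}$$

Consider the steps with $n_0<N_h\le n^{2/3}$. If $h$ leads, it is sampled. Otherwise $\ell$ leads, and (A.2) gives
$$Z_h\le(1+o(1))\,L_h\,\frac{n_0}{n_0+1}.$$
Every other challenger had $Z_j\ge(1-o(1))L_h$ when the stage began. This remains true, because $v_\ell$ decreases and $x_\ell$ moves by $o(1)$. Hence only $h$ and $\ell$ are sampled. Design $\ell$ receives $O(n^{2/3})$ samples, since it is sampled only to offset the growth of $u_h^2$.

Once $N_h\ge n^{2/3}$, $x_h$ is within $o(1)$ of the mean of the later samples. So $h$ leads, and it is sampled until $u_h=(1+o(1))2^{r/2}u^*$. This doubles $\sum_ju_j^2$, up to a factor $1+o(1)$.

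If $r\le p$, every challenger that is not hidden now has $Z_j\ge(1-o(1))\delta^2u^*/(2\sigma_{\max})$. For small $g$ this exceeds $2L$. So the next listed design is sampled, and stage $r+1$ begins.

*The selection.* Design $c$ is first sampled at time $(1+o(1))Su^*=(1+o(1))t^*$. If $c=1$, it is still hidden at time $n$. If $c\ne1$ and $\varepsilon$ is small, time $n$ falls in the stage of $c$, with $N_c=(\varepsilon+o(1))n$, so $c$ leads. In both cases the selection is false.

On $\mathcal G$, the log-likelihood ratio of the first $n$ observations is at most
$$y=\frac{u^*(\mu_a-\mu_b-g)^2}{2s}+\frac{(k-2)L}{2}+O(\varepsilon n)+o(n).$$
Therefore $\mathrm{PFS}_n\ge\exp(-y)\,\tilde{\mathbb P}(\mathcal G)$. Let $n\to\infty$ and then $\varepsilon\to0$. □

### A.3 Proof of Theorem 3.1

*Proof of (i).* Outside an event of probability at most $2kn\exp(-\frac12\log^4n)$,
$$|\bar X_i(N)-\mu_i|\le\sigma_iN^{-1/2}\log^2n\qquad\text{for all }i\text{ and }N\le n.$$
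Assume this bound holds and the selection is false. Call design $i$ *settled* once $N_i\ge n^{1/4}$. A settled design has $|\xi_i|\le n^{-1/9}$ for large $n$. Hence some design is still unsettled at time $n$.

We will fix a small $\zeta>0$, then a large integer $R$, and then a small $\eta>0$. The interval $[\sqrt n,n]$ contains order $\log n$ consecutive epochs $[t_0,Rt_0]$. In all but at most $k$ of them, the set $\mathcal S$ of settled designs does not change.

We claim that in each such epoch some sample mean varies by at least $\eta$. Suppose not. Let $\bar\alpha_i$ be the largest share of design $i$ during the epoch. By (F2), $N_i(Rt_0)\le\max\{t_0,Rt_0\bar\alpha_i+1\}$. Summing over $\mathcal S$ gives
$$\Sigma:=\sum_{i\in\mathcal S}\max\{1/R,\bar\alpha_i\}\ge1-O(n^{-1/4}).\tag{A.3}$$
At time $t_0$, let $\gamma$ be the gap between the two largest sample means, and let $\omega$ be the total share of the unsettled designs.

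*Case 1: $\gamma\le\zeta$.* The top gap stays below $2\zeta$. Every settled design except the best settled one is at least $\delta/2$ below the leader, so its share is $O(\zeta^2)$. By (F2),
$$\Sigma\le\frac{\kappa}{1+\kappa}+O(\zeta^2)+\frac kR.$$

*Case 2: $\gamma>\zeta$ and $\omega\ge\zeta$.* The leader does not change, and each $\beta_i$ varies by a factor $1+O(\eta/\zeta)$. Hence
$$\Sigma\le(1-\zeta)\big(1+O(\eta/\zeta)\big)+\frac kR.$$

*Case 3: $\gamma>\zeta$ and $\omega<\zeta$.* Again the leader does not change. For small $\zeta$, (F2) shows that it is settled, and that the settled challengers have total share at least $1/(2+2\kappa)$ at time $t_0$.

The $\beta_i$ of the settled challengers are bounded above and below by positive constants. The same is then true of $\sum_j\beta_j$. It follows that each settled share exceeds $1/R$ for large $R$. Also $\omega\ge c\log^{-4}n$, since all sample means are $O(\log^2n)$.

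During the epoch, the $\beta_i$ of the settled challengers vary by $O(n^{-1/9})$. Those of the unsettled designs vary by $O(\omega\eta/\zeta)$. By (1), $\beta_\ell$ is a Lipschitz function of these. So, for small $\eta$,
$$\Sigma\le1-\omega+O(\omega\eta/\zeta)+O(n^{-1/9})\le1-\frac\omega2+O(n^{-1/9}).$$

With $\zeta,R,\eta$ chosen in the stated order, each case contradicts (A.3) for large $n$. This proves the claim.

By the pigeonhole principle, there is a deterministic integer $J$ of order $\log n$ with the following property. Some design $i$ has $2J$ non-overlapping index intervals $[m_r,m_r']\subset[1,n]$ with $|\bar X_i(m_r')-\bar X_i(m_r)|\ge\eta$. The last $J$ of them have $m_r>J$.

Fix these $J$ intervals and the signs of the increments. By (F1), the signed sum of the increments is centered Gaussian with variance at most $\sigma_i^2/J$. It must be at least $J\eta$. A union bound over designs, signs and intervals gives probability at most
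$$k\,2^Jn^{2J}\exp\Big(-\frac{\eta^2J^3}{2\sigma_{\max}^2}\Big)\le\exp(-c\log^3n).$$

*Proof of (ii).* Let $\Lambda_j>1$. By continuity, we can choose $y_i\in E_j$ and $a_i\ge0$ for $i\ne j$, and $\eta>0$, with two properties.

- The sum $\lambda=\sum_{i\ne j}a_i$ exceeds 1.
- If $\|x-\mu^{j,y_i}\|_\infty\le\eta$, then design 1 does not lead and $(\alpha_i(x)-\alpha_j(x))_+\ge a_i$.

Let $\pi(N)$ cycle through the $k-1$ designs other than $j$, and put $m=\lceil C_0\log n\rceil$. Consider the event
$$|\bar X_i(N)-\mu_i|\le\eta\ \ (i\ne j,\ N\ge1),\qquad|\bar X_j(N)-y_{\pi(N)}|\le\eta\ \ (1\le N\le m).$$
By (F1), the first part has a positive probability that does not depend on $n$. In the second part, given the earlier constraints, $X_{j,N}$ must fall in an interval of length $2N\eta$ within distance $O(N)$ of the origin. This has probability at least $\exp(-CN^2)$. So the event has probability at least $\exp(-C'm^3)$.

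On this event, for $n_0\le N\le m$, let $t_N\le\infty$ be the time at which $j$ is sampled while $N_j=N$. If $t_N$ is finite and $i=\pi(N)$, then $d_j\ge d_i$ at that time. This gives $N_i(t_N)\ge a_it_N$.

Adding these bounds over $k-1$ consecutive values of $N$ yields $t_{N+k-2}\ge\lambda t_N$. Hence $t_m\ge n$ if $C_0$ is large, so $N_j(n)\le m$. Then $x(n)$ is within $\eta$ of some $\mu^{j,y_i}$, and the selection is false. □

### A.4 Proof of Theorem 3.2

If $G=0$, the result follows from Proposition 3.1. Assume $G>0$.

*Upper bound on $\overline e$.* Apply Lemma 3.2 to $(a,b)=(j,j+1)$ and let $g\to0$. For $j=1$, take $c=3$ and $p=0$. For $j\ge2$, take $c=1$ and $(i_1,\dots,i_p)=(j-1,\dots,2)$. Then $s\ge2\sigma_{\min}$ and
$$S\ge\sigma_{\min}\Big(2+\sum_{r=1}^{j-2}2^{r/2}\Big)\ge2^{j/2}\sigma_{\min}.$$
Hence $\overline e\le2^{-j/2}\delta_j^2/(4\sigma_{\min}^2)$ for every $j$.

*Lower bound on $\underline e$.* Rescale so that $\sigma_{\max}=1$. Then $v_i\le1/u_i$ and $N_i\le u_i$. By the definition of $G$,
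$$(\mu_i-\mu_j)^2\ge2^{(i-1)/2}G\qquad\text{for all }j\ne i.\tag{A.4}$$
Fix a path with $\ell(n)=f\ne1$, and write $Q=Q_n$. By Lemma 3.1(ii), $|\xi_i-\xi_j|\le\sqrt{Q(v_i+v_j)}$ at all times up to $n$.

*Step 1: sampled challengers have few samples.* Suppose challenger $i$ is sampled at time $t<n$, with leader $\ell$. If $\ell\ne1$, then $Z_i\le Z_1\le Q$. If $\ell=1$, the false selection gives
$$(\mu_1-\mu_f)^2\le Q\big(v_1(n)+v_f(n)\big)\le Q\big(v_1(t)+v_f(t)\big),$$
so $Z_i\le Z_f\le4Q$. In both cases $(\mu_\ell-\mu_i)^2\le9Q(v_\ell+v_i)\le18Q/u_i$, using (F3). By (A.4),
$$u_i(t)\le b_i:=26\cdot2^{-i/2}Q/G.$$

*Step 2: a large leader requires all better designs to be underestimated.* Let $\tau_i$ be the last time before $n$ at which $i$ is sampled after initialization. Call $i$ *large* if $\tau_i$ exists and $u_i(\tau_i)>b_i$.

By Step 1, a large design leads at $\tau_i$. It also has $\xi_i(\tau_i)^2\le Q/b_i=2^{i/2}G/26$. So (A.4) gives, for all $j<i$,
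$$\xi_j(\tau_i)^2\ge\big(2^{-1/4}-26^{-1/2}\big)^2\,2^{i/2}G\ge2^{i/2}G/4.\tag{A.5}$$
Put $h_i=\sum_{j<i}u_j(\tau_i)$ for large $i$, and $h_i=0$ otherwise. We claim that
$$\sum_i2^{i/2}h_i\le56\,Q/G.\tag{A.6}$$

Fix $j$ and cut its samples at the points $N_j(\tau_i)$ for large $i>j$. Let $\phi_l$ be the average of the standardized errors $(X_{j,\cdot}-\mu_j)/\sigma_j$ over the block containing $l$. Set $\phi_l=0$ after the last cut. Put $Q^{(j)}=\sum_l\phi_l^2$, so that $\sum_jQ^{(j)}\le Q$.

Let $\Phi(m)$ be the average of the $m$ largest values of $|\phi_l|$. Hardy's inequality [8, Theorem 326] states that
$$\sum_m\Big(\frac1m\sum_{l\le m}a_l\Big)^2\le4\sum_la_l^2\qquad\text{for }a_l\ge0.$$
It gives $\sum_m\Phi(m)^2\le4Q^{(j)}$.

If $i>j$ is large and $m\le N_j(\tau_i)$, then $\sigma_j\Phi(m)\ge|\xi_j(\tau_i)|$. By (A.5), $2^{i/2}\le4\sigma_j^2\Phi(m)^2/G$. Summing a geometric series gives
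$$\sum_{\text{large }i>j}2^{i/2}\,\mathbf 1\{m\le N_j(\tau_i)\}\le14\,\sigma_j^2\,\Phi(m)^2/G.$$
Sum over $m$, divide by $\sigma_j$, and sum over $j$. Since $\sigma_j\le1$, this proves (A.6).

*Step 3: the total budget.* Let $R_i=(\sum_{j\ge i}u_j(n)^2)^{1/2}$ and $R_{k+1}=0$. A large design has $u_i(\tau_i)^2\le R_{i+1}^2+h_i^2$, by (F3). Any other design has $u_i(n)\le b_i+O(1)$. Thus
$$R_i\le\sqrt2\max\{b_i,R_{i+1}\}+h_i+O(1).$$
For $y_i=2^{i/2}R_i$, this implies
$$y_i\le\max\{37Q/G,\ y_{i+1}\}+2^{i/2}h_i+O(1).$$
By (A.6), $y_i\le93Q/G+O(1)$ for all $i$. Therefore
$$n\le\sum_i2^{-i/2}y_i\le225\,Q/G+O(1).$$
Lemma 3.1(i) now gives $\underline e\ge G/450$. □

### A.5 Proof of Proposition 3.1

Let $a,b$ be tied inferior designs. By the law of the iterated logarithm, there is a $C_1$ such that, with probability at least $1/2$,
$$(\bar X_i(N)-\mu_i)^2\le C_1N^{-1}\log\log(N+16)\qquad\text{for }i\in\{a,b\}\text{ and all }N.$$
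Let $M^2=C_2\log\log n$. Independently, with probability at least $(\log n)^{-C}$, every other design $h$ has $\bar X_h(n_0)\le-M$.

While only $a$ and $b$ are sampled, (F2) or (F3) gives $N_a,N_b\ge ct$. Hence $t(x_a-x_b)^2=O(\log\log n)$, with a constant that does not depend on $C_2$. Take $C_2$ large.

- Under OCBA-1, $T_h=O\big(t(x_a-x_b)^2/M^2\big)<1$, so $d_h<0$.
- Under OCBA-2, $Z_h\ge cM^2$, which exceeds the statistic of the challenger in $\{a,b\}$.

By induction, no other design is sampled before time $n$. So design 1 is not selected. □

### A.6 Proof of Lemma 4.1

Write $D=|\mu_a-\mu_c|$, $D'=\mu_1-\mu_f$ and $V=v_1(n)+v_f(n)$. The variable $Y'=\xi_f(n)-\xi_1(n)$ satisfies $Y'\ge D'$ and $\|Y'\|^2=V$. Applying Lemma 3.1(ii) to $qY'$ proves the case $p=0$.

Write $\langle\cdot,\cdot\rangle$ for the covariance associated with $\|\cdot\|$. Suppose that $Y$ satisfies
$$Y\ge D,\qquad\|Y\|^2\le W,\qquad\langle Y,Y'\rangle=v_a(n).$$
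Then Lemma 3.1(ii), applied to $pY+qY'$, gives (5). We find such a $Y$ in the first two cases and argue directly in the third.

*Case $a=1$.* Take
$$Y=(\xi_c-\xi_1)(\tau)+\rho\big[(\xi_1-\xi_f)(\tau)-(\xi_1-\xi_f)(n)\big].$$
By (4) and $x_1(n)\le x_f(n)$, we have $Y\ge D$. By (F1), the bracket is orthogonal to $Y'$, so $\langle Y,Y'\rangle=v_1(n)$. Also
$$\|Y\|^2=v_c(\tau)+(\rho-1)^2\big(v_1(\tau)-v_1(n)\big)+v_1(n)+\rho^2\big(v_f(\tau)-v_f(n)\big)\le W.$$

*Case $a=f$ and $\mu_f<\mu_c$.* Take $Y=\xi_f(n)-\xi_c(n)$. It has the three properties because $f$ leads at time $n$.

*Case $a=f$ and $\mu_f\ge\mu_c$.* Take $Y=(\xi_c-\xi_f)(\tau)+\rho(\xi_f-\xi_1)(\tau)$. Then $Y\ge D+\rho D'$, $\|Y\|^2\le W$ and $\langle Y,Y'\rangle\le\rho V$. Lemma 3.1(ii), applied to $pY+(D'/V)Y'$, gives
$$Q_n\ge2pD-p^2W+(D')^2/V.$$
This implies (5), because $(D')^2/V\ge2qD'-q^2V$. □

### A.7 Proof of Theorem 4.1

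Rescale so that $\sigma=1$. By Proposition 3.1, we may assume $\delta>0$. If $\ell$ leads and $i,j$ are the challengers, then
$$T_\ell^2=T_i^2+T_j^2,\qquad 0\le T_\ell-T_i=\frac{T_j^2}{T_\ell+T_i}\le T_j.\tag{A.7}$$

A sampled challenger $i$ has $d_i\ge d_\ell$, and hence $N_i\le N_\ell$. If the leader is sampled, then $(d_i)_++(d_j)_+\le d_\ell+1$, so
$$(N_i^2+N_j^2)^{1/2}\ge\frac{T_iN_i+T_jN_j}{T_\ell}\ge T_\ell-(d_i)_+-(d_j)_+\ge N_\ell-1.$$
Thus (A.1) also holds in this setting.

*Lower bound on $\underline e$.* Put $\lambda=1+1/(9n_0)$. By Lemma 3.1(i), it suffices to prove
$$Q_n/\delta^2\ge n/(6\lambda)-o(n)\tag{A.8}$$
along every sequence of budgets and paths that end in a false selection. We may pass to subsequences.

Use the notation of Lemma 4.1; the labels $a,b$ will be chosen below. Let $\tau$ be the last time before $n$ at which $c$ is sampled, and put $w=N_c(\tau)$. If there is no such time, put $w=0$. With $A=N_a(n)$ and $B=N_b(n)$, we have $n=A+B+w+O(1)$. Scaling $p,q$ by $\delta$ in (5) and optimizing over $q$ gives
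$$Q_n/\delta^2\ge2p-p^2W+\Big(1-\frac pA\Big)^2\frac{AB}{A+B},\qquad0\le p\le A.\tag{A.9}$$

Suppose first that $w\le\min\{A,B\}$. By (A.1), the ratio $z$ of the larger of $A,B$ to the smaller is at most $2+o(1)$. Since $z/(1+z)\ge(2+z)/6$ on $[1,2]$, the choice $p=0$ proves (A.8).

From now on let $w>\min\{A,B\}$. By (A.1), $w$ is of order $n$. We bound $W$ in three cases.

*Case 1: $c$ leads at $\tau$.* Let $a$ be the one of $1,f$ with more samples at time $\tau$, and take $\rho=0$. By (A.1), $w\le\sqrt2N_a(\tau)+O(1)$. Hence $wW\le1+\sqrt2+o(1)$.

In the other two cases, let $a$ be the leader at $\tau$. Then $B<w\le N_a(\tau)\le A$.

*Case 2: $N_b(\tau)\to\infty$.* At time $\tau$, (4) holds with $\rho^2=T_b/T_c\le T_b/w$. Since $d_c\ge d_b$ and $d_a\ge d_c-(N_a-w)$, we have
$$3d_b\le1+N_a-w\le\frac{N_b^2}{2w}+O(1),$$
where the last step uses (A.1). So $w\rho^2v_b\le1+B/(6w)+o(1)$ and $\rho\le2$. Hence $wW\le3+B/(6w)+o(1)$.

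*Case 3: $N_b(\tau)$ is bounded.* By (A.1), $N_a-N_c=O(1)$ up to time $\tau$. Consider a step within $O(1)$ before $\tau$ at which $b$ is not sampled. Design $b$ does not lead there, since it would then have the largest target and the smallest count. Moreover $\max\{d_a,d_c\}\ge d_b$, so
$$3d_b\le1+|d_a-d_c|.\tag{A.10}$$
By (A.7), the right side is at most $T_b+O(1)$. Hence $T_b=O(1)$, and then (A.7) gives $T_a-T_c=o(1)$. At such a step, if $N_a\ne N_c$, the design with the smaller count is sampled.

Design $b$ is sampled only boundedly often before $\tau$. So there is such a step $\tau'=\tau-O(1)$ with $N_a=N_c$. At this step, (A.10) gives $T_b\le N_b+1/3+o(1)$.

Apply Lemma 4.1 at $\tau'$. Take $\rho=0$ if $c$ leads, and $\rho^2=T_b/T_c$ if $a$ leads. Since $T_c=(1+o(1))w$ and $N_b\ge n_0$, we get $wW\le3\lambda+o(1)$.

To finish, put $r=w/A$ and $z=B/A$. We will use $(1-r/3)^2\ge\frac49(2-r)$.

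Suppose $r\le1$. Then $z\le1$, and $r\ge1-z-o(1)$ by (A.1). In all three cases, $wW\le\lambda(3+B/(6w))+o(1)$. Taking $p=w/(3\lambda)$ in (A.9) gives
$$\frac1A\Big(\frac{\lambda Q_n}{\delta^2}-\frac n6\Big)\ge\frac49(2-r)\frac z{1+z}-\frac{1-r}6-\frac{5z}{27}-o(1).$$
The main expression is affine in $r$. It is at least $z/27$ at $r=1$, and equals $5z/54$ at $r=1-z$. This proves (A.8).

Suppose $r>1$. Then we are in Case 1. Up to $o(1)$, we have $r\le\sqrt2$, and $z\le\sqrt3$ by (A.1). Taking $p=w/3$ gives
$$\frac1A\Big(\frac{Q_n}{\delta^2}-\frac n6\Big)\ge0.23\,r-\frac{1+z}6+\frac49(2-r)\frac z{1+z}-o(1).$$
The main expression is affine in $r$ and concave in $z$. It exceeds $0.03$ at the four corners of $[1,\sqrt2]\times[0,\sqrt3]$. So (A.8) holds again.

*Upper bound on $\overline e$.* Now let $a,b$ satisfy $\mu_a-\mu_b=\delta$, and let $c$ be the third design. Fix $g\in(0,\delta)$. Use $t^*$, $\tilde{\mathbb P}$ and $\mathcal G$ from Section A.2 with $p=0$, but replace $M_c$ by the $M$ defined by
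$$\frac{t^*g^2}{2M^2}=n_0+\frac13.$$

On $\mathcal G$, while $c$ is hidden, $T_c=O(tn^{-1}\log^2n)$. So (A.7) gives $T_a-T_b=o(1)$. It follows that $|N_a-N_b|\le1$ and
$$T_c=\big(n_0+\tfrac13\big)\,t/t^*+o(1).$$
Design $c$ is not sampled while $d_c<1/3$. Once $d_c$ exceeds $1/3$ by any fixed amount, it has the largest deficit whenever $N_a=N_b$. So it is first sampled at time $(1+o(1))t^*$. If $c=1$, the selection is false.

If $c\ne1$, we show by induction that $c$ receives every remaining sample. During this period $N_c\le2\varepsilon n$. When $c$ leads, it has the largest target and the smallest count, so it is sampled. When $a$ leads, it suffices to show that $3d_c>2+T_a-T_b$.

- If $T_c>2N_c$, this follows from (A.7), since $3d_c-T_c>N_c\ge2$.
- If $T_c\le2N_c$, then $2T_b\ge t-8\varepsilon n$. For small $\varepsilon$, (A.2) gives
$$T_c\ge(1-o(1))\frac{T_b\,g^2N_c^2}{n_0^2M^2}\ge\frac{N_c^2}{n_0}.$$
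Hence $N_c\le2n_0$, $T_a-T_b=o(1)$ and $d_c>1$, which is enough.

Thus $N_c(n)=(\varepsilon+o(1))n$, and $c$ is falsely selected. The change of measure in Section A.2 now gives
$$\overline e\le\frac{(\delta-g)^2}8+\frac{n_0g^2}{4(n_0+1/3)}.$$
The minimum over $g$ is $\delta^2/(12+4/(3n_0))$. □

### A.8 Proof of Theorem 4.2

Let $\nu=\min_{i<j}(\mu_i-\mu_j)/(\sigma_i+\sigma_j)$. By Proposition 3.1, we may assume $\nu>0$. Lemma 3.2, with $p=0$ and $g=(\mu_a-\mu_b)/2$, gives $\overline e\le\nu^2/4$.

For the converse, fix a path with a false selection and use the notation of Lemma 4.1. Let $\tau$ be the last time before $n$ at which $c$ is sampled. Put $w=u_c(\tau)$ and $U_i=u_i(n)$. If there is no such time, put $w=0$; only the case $p=0$ of (5) is then needed. In either case $U_c=w+O(1)$.

- If $c$ leads at $\tau$, choose $a\in\{1,f\}$ with $u_a(\tau)\ge w/\sqrt2$, and take $\rho=0$.
- Otherwise let $a$ be the leader, so that $u_a(\tau)\ge w$. Since $Z_c\le Z_b$, (4) holds with $\rho^2=(v_a+v_c)/(v_a+v_b)$, evaluated at $\tau$. Then $W\le2(v_a(\tau)+v_c(\tau))$.

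In both cases, $W\le2(\sigma_a+\sigma_c)/w$ and $w\le\sqrt2U_a$. Let $z=\min\{U_b,0.6\,U_a\}$. Taking $p=\nu w/2$ and $q=\nu z$ in (5) gives
$$\frac{Q_n}{\nu^2}\ge\sigma_c\frac w2+\sigma_b\Big(2z-\frac{z^2}{U_b}\Big)+\sigma_a\Big(w\Big(\frac12-\frac z{U_a}\Big)+2z-\frac{z^2}{U_a}\Big).$$
We show that the coefficient of each $\sigma_i$ is at least $U_i/2-O(1)$. This is clear for $c$.

For $b$, (A.1) gives $U_b\le\sqrt3U_a+O(1)$, so $U_b/3-O(1)\le z\le U_b$. The coefficient is therefore at least $5U_b/9-O(1)$.

For $a$, suppose first that $z\ge U_a/2$. Then the coefficient is at least $0.75\,U_a-0.1\,w\ge U_a/2$. If instead $z<U_a/2$, then $z=U_b$, and (A.1) gives $w\ge U_a-z-O(1)$. Substituting this shows that the coefficient is at least $(U_a+z)/2-O(1)$.

Since $\sum_i\sigma_iU_i=n$, every false selection has $Q_n\ge\nu^2n/2-O(1)$. Lemma 3.1(i) gives $\underline e\ge\nu^2/4$. □
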